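# Minimax Rates for Conditional Quantiles in Censored Location-Scale Regression with a Vanishing Error Density and an Irregular Scale

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $Y=m(X)+\sigma(X)\varepsilon$, where $\varepsilon$ is independent of the scalar covariate $X$, $m(x)$ is a conditional quantile and $Y$ is right censored. Heuchenne and Van Keilegom (2005) estimate $m$ when $\sigma$ is smooth and the error density is positive at the quantile. We drop both conditions. The curve $m$ is Hölder of order $\beta>1/2$, and $\sigma$ is merely bounded away from zero and infinity. The unknown error law has a bounded density, and mass at least of order $t^\kappa$, $\kappa>1$, within distance $t$ to the left of the quantile. The design density is bounded below, the censoring law is Hölder in $x$, and follow-up reaches $m(x)$ at every $x$.

When the constants defining this class are large enough, its pointwise and uniform minimax rate in probability is
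$$n^{-1/(2\kappa)}+n^{-\beta/(2\beta+1)}\exp\Big\{\Theta\Big(\frac{\log n}{(\log\log n)^2}\Big)\Big\}.$$
This is faster, by a power of $n$, than any rate attainable without the location-scale model. If follow-up may stop short of the quantile, no estimator is uniformly consistent.

KEY WORDS: Conditional quantile; Mellin transform; Minimax lower bound; Right censoring; Scale mixture.

## 1 Introduction

Let $Y$ be a response, $X\in[0,1]$ a covariate, and $C$ a censoring time that is independent of $Y$ given $X$. The data are $n$ independent copies of $(X,Z,\Delta)$, with $Z=Y\wedge C$ and $\Delta=I(Y\le C)$. For a fixed $p\in(0,1)$ we wish to estimate the conditional quantile $m(x)=F^{-1}(p|x)$ in the model
$$Y=m(X)+\sigma(X)\varepsilon,\qquad \varepsilon\text{ independent of }X,\qquad F_\varepsilon(0)=p. \tag{1.1}$$

Heuchenne and Van Keilegom (2005), hereafter HVK, treat a class of L-functionals that includes this one. They estimate a location and a scale function, pool the standardized residuals, and invert the resulting Kaplan–Meier estimator. In their results the model enlarges the range of estimable quantiles, while the rate remains that of a kernel smoother. They need a twice differentiable scale, and their condition (A6)(i) keeps the error density away from zero near the quantile.

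We ask what can be achieved without these two conditions. The positive density is replaced by
$$p-F_\varepsilon(-t)\ge t^\kappa/M\qquad(0\le t\le1), \tag{1.2}$$
with $\kappa>1$. For instance, $\kappa=3$ allows the quantile to lie at a quadratic zero between two modes. The scale may be any measurable function with values in $[1/M,M]$. Standardized residuals are then unavailable, because a rapidly oscillating scale cannot be told apart from a different error law.

Nevertheless the model improves the rate. Suppose that $m$ is Hölder of order $\beta>1/2$, the error density is bounded, the design density is bounded below, the censoring law is Hölder in $x$, and follow-up reaches $m(x)$ everywhere. Without (1.1), no estimator converges faster than $n^{-\beta/(2\beta\kappa+1)}$. With (1.1), we prove upper and lower bounds of the form
$$n^{-1/(2\kappa)}+n^{-\beta/(2\beta+1)}e^{c\ell_n},\qquad \ell_n=\frac{\log n}{(\log\log n)^2}, \tag{1.3}$$
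with different constants $c>0$. The factor $e^{c\ell_n}$ measures how well the centre of a scale mixture is determined by the part of the mixture to its left. Lemma A.1 shows that a shift of size $\delta$ changes this part by at least $\delta^{1+o(1)}$. Lemma A.3 constructs error laws showing that our $o(1)$ has the right order.

Completely nonparametric quantile regression was studied by Chaudhuri (1991) and, under censoring, by Dabrowska (1992). Van Keilegom and Akritas (1999), Lewbel and Linton (2002) and Chen, Dahl and Khan (2005) consider censored location-scale models with a smooth scale. For complete data, Zhao and Yang (2023) obtain minimax rates when the error density is known and the class of scales is no richer than that of locations. Efromovich (2013) shows that mean regression with normal errors needs no smoothness of the scale.

The rate $n^{-1/(2\kappa)}$ for a single quantile goes back to Smirnov (1952); see Knight (1998) for linear models and Steinwart and Christmann (2011) for nonparametric regression under conditions like (1.2). Under (1.1), a quantile curve is also an expectile curve when the mean exists (Yao and Tong, 1996; see also Efron, 1991). This gives an estimating equation free of $\sigma$, but it involves the right tail, which censoring hides. We are not aware of earlier minimax results for the present problem.

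Section 2 defines the estimator and Section 3 states the bounds. The assumptions and the proofs are collected in the Appendix.

## 2 Notations and description of the method

Put $\Psi(t)=p-F_\varepsilon(-t)$ for $t\ge0$ and $\Psi(t)=0$ for $t<0$. Let $\mathcal H(M)$ be the ball of radius $M$ in the Hölder space of order $\beta$ on $[0,1]$. Its members have bounded derivatives up to order $k=\lceil\beta\rceil-1$, the last being Hölder of order $\beta-k$. The letters $c,K$ denote positive constants that may change from line to line. They, and the constants in $\lesssim$ and $\asymp$, do not depend on $n$ or on the distribution within the class considered.

In any region of the covariate space, the negative residuals $Y-m(X)$ follow a scale mixture of $\Psi$. Different regions have different mixing laws, but scale mixing commutes. If each of two regions is mixed once more, using the law of the other, the results coincide. This is the cross-relation of blind channel identification (Xu et al., 1995). We take the lowest curve whose residuals have this property and are negative with the right frequency.

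Divide $[0,1]$ into *cells* $B$ of length $h=1/\lceil n^{1/(2\beta+1)}\rceil$. Divide each cell into $\lfloor nh/\log^2n\rfloor$ *strata* $I_j$ of equal length $b\asymp n^{-1}\log^2n$. Let $\tilde F_j$ be the Kaplan–Meier estimator based on the observations with $X_i\in I_j$. For a curve $\mu$ write $\mu_j=\min_{I_j}\mu$, and define
$$\hat A_B(t;\mu)=p-\frac bh\sum_{I_j\subset B}\tilde F_j(\mu_j-t),\qquad \hat A(\mu)=h\sum_B\hat A_B(0;\mu).$$

Let $\mathcal N\subset\mathcal H(M+1)$ be a finite set that contains, for each $m\in\mathcal H(M)$, a curve $\mu^*$ with $m-1/n\le\mu^*\le m$. Put $\eta=n^{-\beta/(2\beta+1)}\log^2n$ and fix $z_0>0$. Call $\mu\in\mathcal N$ *admissible* if
$$\max_B|\hat A_B(0;\mu)|\le\eta,\qquad \hat A(\mu)\le z_0n^{-1/2}, \tag{2.1}$$
and if for any two cells $B_1,B_2$ there are probability measures $\pi_1,\pi_2$ on $[1/M,M]$ with
$$\sup_{t\ge0}\Big|\int\hat A_{B_1}(t/s;\mu)\,d\pi_1(s)-\int\hat A_{B_2}(t/s;\mu)\,d\pi_2(s)\Big|\le2\eta. \tag{2.2}$$
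The estimator $\hat m$ is an admissible curve minimizing $\int_0^1\mu$, and is zero if there is none. It does not depend on $\kappa$.

## 3 Asymptotic results

Fix $\beta>1/2$, $\kappa>1$ and $x_0\in(0,1)$. Let $\mathcal P$ be the class of distributions satisfying (1.1) and conditions (A1)–(A4) of the Appendix. These are the conditions described in the Introduction, with a common constant $M$.

**Theorem 3.1** *Let $M>1$ and $\alpha\in(0,1)$. There are $z_0=z_0(\alpha,p,\beta,M)$ and $K$ such that, for all large $n$,*
$$\sup_{P\in\mathcal P}P\Big(\sup_x|\hat m(x)-m(x)|>Kn^{-1/(2\kappa)}+n^{-\beta/(2\beta+1)}e^{K\ell_n}\Big)\le\alpha .$$

We call $r_n$ a *lower rate* for a class if
$$\liminf_{n\to\infty}\ \inf_{\tilde m}\ \sup_P\,P\big(|\tilde m-m(x_0)|\ge r_n\big)\ge1/3,$$
where $\tilde m$ ranges over all estimators and $P$ over the class. In the next two theorems $M$ exceeds a constant depending on $p,\beta,\kappa,x_0$.

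**Theorem 3.2** *For some $c>0$, the following are lower rates for $\mathcal P$:*

*(i) $cn^{-1/(2\kappa)}$, even with $\sigma\equiv1$ and no censoring;*

*(ii) $n^{-\beta/(2\beta+1)}e^{c\ell_n}$, even if the estimator is given the error, design and censoring laws.*

Neither the model nor the follow-up condition can be left out.

**Theorem 3.3** *(i) Keep (A1) and (A4). Replace (1.1), (A2) and (A3) by their consequences that $F(\cdot|x)$ has a density bounded by $M^2$ and that $p-F(m(x)-t|x)\ge t^\kappa/M^{\kappa+1}$ for $0\le t\le1/M$. Then $cn^{-\beta/(2\beta\kappa+1)}$ is a lower rate for some $c>0$, even without censoring.*

*(ii) In the definition of $\mathcal P$, weaken (A4)(i) to $P(C\ge m(x)-2/M|X=x)\ge1/M$. Then the constant $1/(2M)$ is a lower rate. This holds even if the error law is known and there is an interval of covariate values without censoring.*

**Remark 3.4** If $\kappa>1+1/(2\beta)$, the minimax rate is exactly $n^{-1/(2\kappa)}$. The whole curve is then estimated uniformly at the rate of a single quantile of an i.i.d. sample. For $\beta=2$ and $\kappa=3$ the rate is $n^{-1/6}$, against at best $n^{-2/13}$ without the model. In particular, no estimator attains the rate in Theorem 3.1 of HVK uniformly over such error laws. Theorem 3.3(ii) shows that their extrapolation beyond follow-up does require some regularity of $\sigma$.

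**Remark 3.5** If $F_\varepsilon$ is known, replace (2.2) by the requirement that each $\hat A_B(\cdot;\mu)$ be uniformly within $\eta$ of $\int\Psi(\cdot/s)\,d\pi(s)$ for some probability measure $\pi$ on $[1/M,M]$. The proof of Theorem 3.1, with $D_2=0$ in Lemma A.1, then gives the bound without its first term. So for every $\kappa>1$ the second term of (1.3) is the worst-case rate over known error laws.

**Remark 3.6** In Theorem 3.2(ii) the error law depends on $n$, and follow-up ends at the quantile or just after it. We do not know whether the factor $e^{c\ell_n}$ is needed when follow-up exceeds $m(x)$ by a fixed margin. Also, $\hat m$ is defined by an exhaustive search and is not proposed for computation.

## Appendix: Proofs of main results

The assumptions are as follows.

(A1) $X$ has a density of at least $1/M$ on $[0,1]$, and $m\in\mathcal H(M)$.

(A2) $\sigma$ is measurable and $1/M\le\sigma\le M$.

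(A3) $F_\varepsilon$ has a density bounded by $M$ and satisfies (1.2).

(A4) (i) $P(C\ge m(x)|X=x)\ge1/M$ for all $x$.

(ii) $|P(C\ge y|X=x)-P(C\ge y|X=x')|\le M|x-x'|^{\beta\wedge1}$ whenever $y\le m(x)\wedge m(x')$.

For a function $u$ and a signed measure $\nu$ on $(0,\infty)$, write
$$\mathcal Mu(z)=\int t^zu(t)\,dt,\qquad \mathcal M\nu(z)=\int s^zd\nu(s),\qquad (u\star\nu)(t)=\int s^{-1}u(t/s)\,d\nu(s).$$
Then $\mathcal M(u\star\nu)=\mathcal Mu\cdot\mathcal M\nu$. Besides Mellin inversion and Plancherel's identity, we use two classical facts.

(F1) If $u$ is bounded and analytic in a strip or half-plane and continuous up to the boundary, then $\log|u|$ is at most the Poisson integral of its boundary values.

(F2) Take a segment of half-length $2T$ and the ellipse with foci at its ends and semi-minor axis $v$. Put $\log\rho=\operatorname{arsinh}(v/2T)$. A polynomial of degree $N$ bounded by 1 on the segment is bounded by $\rho^N$ in the ellipse. A function that is analytic and bounded by 1 in the ellipse has $j$-th Chebyshev coefficient at most $2\rho^{-j}$ in modulus. Both bounds are due to Bernstein; see Trefethen (2013, Chapter 8).

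Three lemmas precede the proofs of the theorems. The polynomial truncation in the first is a standard device in stable extrapolation (see Demanet and Townsend, 2019).

**Lemma A.1** *Assume (A3). Let $(S_i,D_i)$, $i=1,2$, be random pairs with $M^{-2}\le S_i\le M^2$ and $|D_i|\le\delta$. Put $L=\log(1/\delta)$, $\ell=L/\log^2L$ and*
$$\omega=\sup_{t\ge0}\Big|E\Psi\Big(\frac{t+D_1}{S_1}\Big)-E\Psi\Big(\frac{t+D_2}{S_2}\Big)\Big|.$$
*If $\delta$ is small enough, there is a function $w$ with values in $[1/K_1,K_1]$ such that*
$$|E[D_1w(S_1)]-E[D_2w(S_2)]|\le\delta/L+\omega e^{K\ell}.$$
*The constants and the threshold for $\delta$ depend only on $M$ and $\kappa$.*

**Proof.** If $\omega>\delta$, take $w\equiv1$. Otherwise let $\nu$ be the law of $S_1$ minus that of $S_2$, and put $V(t)=\int\Psi(t/s)\,d\nu(s)$. Since $\Psi$ is Lipschitz, $|V(t)|\lesssim\delta\wedge t$ for $t\ge0$.

*Step 1: the two mixing laws have nearly equal moments.* Let $T=(\log L)/40$. We show that
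$$|\mathcal M\nu(z)|\le\delta e^{K\ell}\qquad(|\operatorname{Re}z|\le2\kappa+1,\ |\operatorname{Im}z|\le T). \tag{A.1}$$
Put $\gamma(z)=\int u^zd\Psi(u)$. For $-1<\operatorname{Re}z<0$ we have $\gamma(z)\mathcal M\nu(z)=-z\int_0^\infty V(t)t^{z-1}dt$. Hence
$$|\gamma(z)\mathcal M\nu(z)|\lesssim|z|L\delta\qquad(\operatorname{Re}z=-1/L). \tag{A.2}$$

On the strip $-3/4\le\operatorname{Re}z\le-1/L$ we have $|\gamma|\le5M$, and $\gamma(-1/2)\ge\Psi(1)\ge1/M$. The strip has width at least $0.7$, so its Poisson kernel at $-1/2$ is at least $ce^{-5|\xi|}$ at the boundary point $-1/L+i\xi$. By (F1),
$$\int_{-4T}^{4T}\log\frac{5M}{|\gamma(-1/L+i\xi)|}\,d\xi\lesssim e^{20T}=L^{1/2}. \tag{A.3}$$

Apply (F1) to the bounded function $M^{-2z}\mathcal M\nu(z)$ on $\operatorname{Re}z\ge-1/L$, at the points $z=-1/L+L^{-1/4}+i\xi$ with $|\xi|\le2T$. At these points the Poisson kernel is at most $L^{1/4}$, and its mass outside $[-4T,4T]$ is $O(L^{-1/4})$. So (A.2) and (A.3) give $\log|\mathcal M\nu|\le-L+KL^{3/4}$ on this segment.

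On $|z|\le3T$, the function $\mathcal M\nu$ differs from its Taylor polynomial of degree $N=\lceil3L/\log L\rceil$ by at most $(KT/N)^N\le\delta$. Apply (F2) to this polynomial and the segment above, with $v=4\kappa+4$. Since $L^{3/4}+N/T\lesssim\ell$, we obtain (A.1).

*Step 2: a weight that nearly annihilates $V$.* Let $Q=e^{K_2\ell}$, with $K_2$ chosen below, and let $t_1$ maximize $\Psi(t)/t^{2\kappa}$ over $t\ge Q^{-2}$. The ratio is at least $Q^{2\kappa}/M$ at $Q^{-2}$, and at most $MQ^{2\kappa-1}$ for $t\ge1/Q$. Therefore
$$Q^{-2}\le t_1\le Q^{-1},\qquad \Psi(t)\le\Psi(t_1)\max\{1,(t/t_1)^{2\kappa}\}. \tag{A.4}$$

Let $\log R\sim N(0,\lambda)$ with $\lambda=2L/T^2\asymp\ell$. For $t\ge0$ define
$$k(t)=E\Big[\frac1{t_1R}\min\Big\{1,\Big(\frac t{t_1R}\Big)^{-2\kappa-2}\Big\}\Big],$$
and put $k(t)=0$ for $t<0$. On $[0,\infty)$ this function is decreasing, with $\int k\le2$, $k(0)=e^{\lambda/2}/t_1$ and $k(t_1)\gtrsim\lambda^{-1/2}/t_1$. Also $k(st)/k(t)\in[1/K_1,K_1]$ for $M^{-2}\le s\le M^2$, where $K_1=M^{4\kappa+4}$.

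We have $\int Vk=\int\Psi k_\nu$, where $k_\nu(u)=\int sk(su)\,d\nu(s)$. For $-1<\operatorname{Re}z<2\kappa+1$,
$$\mathcal Mk_\nu(z)=\mathcal M\nu(-z)\,t_1^z\,e^{\lambda z^2/2}\Big(\frac1{z+1}+\frac1{2\kappa+1-z}\Big).$$
Invert along $\operatorname{Re}z=-1/2$ and along $\operatorname{Re}z=2\kappa+1/2$. Use (A.1) for $|\operatorname{Im}z|\le T$, and $|\mathcal M\nu|\lesssim1$ together with $e^{-\lambda T^2/2}=\delta$ elsewhere. This gives
$$|uk_\nu(u)|\le\delta e^{K\ell}\min\{(u/t_1)^{1/2},(t_1/u)^{2\kappa+1/2}\}.$$
By (A.4), $|\int Vk|\le\delta e^{K_3\ell}\Psi(t_1)$, where $K_3$ does not depend on $K_2$.

*Step 3: the same weight detects shifts.* Put $J(s)=\int k(su)\,d\Psi(u)$. The function $k$ has total variation $2k(0)$, and $\Psi$ is Lipschitz. So, for $|v|\le\delta$,
$$\int\Big\{\Psi\Big(\frac{t+v}s\Big)-\Psi\Big(\frac ts\Big)\Big\}k(t)\,dt=\int\!\!\int_{su-v}^{su}k(t)\,dt\,d\Psi(u)=vJ(s)+O(\delta^2k(0)).$$
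Integrating the difference that defines $\omega$ against $k$, we find
$$|E[D_1J(S_1)]-E[D_2J(S_2)]|\le2\omega+\delta e^{K_3\ell}\Psi(t_1)+K\delta^2e^{\lambda/2}Q^2.$$
Take $w=J/J(1)$, and note that
$$J(1)\ge k(t_1)\Psi(t_1)\gtrsim\lambda^{-1/2}\Psi(t_1)/t_1\gtrsim\lambda^{-1/2}Q^{-2\kappa}.$$
After division by $J(1)$, the three terms are at most $\omega e^{K\ell}$, $K\lambda^{1/2}\delta e^{K_3\ell}/Q$ and $\delta^2e^{K\ell}$. With $K_2=K_3+1$, the last two add up to less than $\delta/L$. $\square$

Let $X_B$ be obtained by choosing a stratum of $B$ uniformly and then drawing from the law of $X$ on that stratum. Let $X_*$ be $X_B$ for a uniformly chosen cell. Define $\tilde A_B(t;\mu)$ as $\hat A_B(t;\mu)$, with $\mu_j-t$ replaced by $(\mu_j-t)\wedge m_j$.

**Lemma A.2** *The following hold uniformly over $\mathcal P$.*

*(i) With probability tending to one, for all cells $B$, all $t\ge0$ and all $\mu\in\mathcal N$,*
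$$\Big|\tilde A_B(t;\mu)-E\Psi\Big(\frac{t+(m-\mu)(X_B)}{\sigma(X_B)}\Big)\Big|\le\eta/2.$$

*(ii) For each nonrandom $\mu\in\mathcal H(M+1)$ with $\mu\le m$,*
$$P\Big(\Big|\hat A(\mu)-E\Psi\Big(\frac{(m-\mu)(X_*)}{\sigma(X_*)}\Big)\Big|>\frac{z_0}{2\sqrt n}\Big)\le Kz_0^{-2}+o(1),$$
*where $K$ does not depend on $\kappa$.*

**Proof.** Condition on the numbers of observations in the strata. With probability tending to one they all exceed $nb/(2M)$, and we assume this. The $\tilde F_j$ are conditionally independent.

Let $F_j(y)=P(Y\le y|X\in I_j)$, which is $M^2$-Lipschitz, and let
$$\Lambda_j(dy)=P(Z\in dy,\Delta=1|X\in I_j)/P(Z\ge y|X\in I_j).$$
For $y\le m_j$ the denominator is at least $(1-p)/M$. By (A4), $P(C\ge y|X=x)$ varies over $I_j$ by a factor $1+O(b^{\beta\wedge1})$. Hence $\Lambda_j$ equals the hazard measure of $F_j$ up to such a factor.

The process $(1-\tilde F_j)e^{\Lambda_j}$, stopped at the largest observation, is a martingale with mean one (Gill, 1980). Up to $m_j$ its variance is at most a constant times $\int_{-\infty}^{m_j} E[I(R_y>0)/R_y]\,d\Lambda_j(y)$, where $R_y$ is the binomial number at risk. Stopping before $m_j$ has probability at most $e^{-cnb}$. Thus, for $y\le m_j$,
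$$|E\tilde F_j(y)-F_j(y)|\lesssim b^{\beta\wedge1},\qquad \operatorname{Var}\tilde F_j(y)\lesssim(nb)^{-1}.$$
Moreover,
$$p-F_j((\mu_j-t)\wedge m_j)=E\Big[\Psi\Big(\frac{t+(m-\mu)(X)}{\sigma(X)}\Big)\Big|X\in I_j\Big]+O(b^{\beta\wedge1}).$$
Since $b^{\beta\wedge1}=o(n^{-1/2})$, Chebyshev's inequality gives (ii).

For (i), note that on a cell every $\mu\in\mathcal N$ is within $Kh^\beta$ of one of $n^{O(1)}$ fixed polynomials $q$. For each $q$, the averages over the cell of $\tilde F_j((q_j-t)\wedge m_j)$ and of $F_j((q_j-t)\wedge m_j)$ are monotone in $t\in\mathbb R$. Choose $O(n)$ values of $t$, including $\pm\infty$, between which the second average changes by at most $1/n$. Hoeffding's inequality for the $h/b$ strata, a union bound and monotonicity bound the deviation in (i) by $K\{h^\beta+(b\log n/h)^{1/2}\}=o(\eta)$. $\square$

The last lemma gives a density whose derivative is nearly a signed scale mixture of the density itself, with small total mass.

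**Lemma A.3** *For every large integer $N$ there are a number $a$ with $\log(1/a)\asymp N/\log N$, a probability density $g\in C^2[0,\infty)$ and a signed measure $\nu$ on $[1,2]$ with the following properties.*

*(i) $g\lesssim1$ and $g'(0)=g''(0)=0$. Also $|g'(t)|+|g''(t)|\lesssim a^{-4}(1+t)^{-5}$.*

*(ii) $g(t)\gtrsim(t\vee a)^{\kappa-1}$ for $t\le1$, and $g(t)\gtrsim t^{-4}$ for $t\ge1$.*

*(iii) $\|\nu\|_{TV}\le N^{2N}$, $\ |\nu([1,2])|\lesssim a^{\kappa-1}$, and $\int_0^\infty(g\star\nu-g')^2/g\lesssim a^{2\kappa}$.*

**Proof.** Put $T=300\log N$, $A=\lfloor c_1N/T\rfloor$ and $a=2^{-A/(2\kappa)}$, where $c_1>0$ is a small absolute constant.

*Step 1: the density.* Let $\mathcal K_0(y)=\int_0^\infty e^{-y\cosh u}du$ be the modified Bessel function. It has no zeros in $\operatorname{Re}y>0$, and $|\mathcal K_0(y)|\asymp|y|^{-1/2}e^{-\operatorname{Re}y}$ for $|y|\ge1$, $|\arg y|\le\pi/4$ (Watson, 1944, §§7.23 and 15.7).

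The function $2\mathcal K_0(2\cosh(v/2))$ is the convolution of $e^{-\cosh v}$ with itself. It is therefore the Fourier transform of the square of a real function, and so a multiple of a characteristic function. By rescaling and analytic continuation, there is a random variable $S>0$, with $\log S$ symmetric, such that
$$ES^z=\mathcal K_0(y)/\mathcal K_0(2),\qquad y=y(z)=2\cos(z/100),\qquad|\operatorname{Re}z|\le4.$$
On this strip,
$$\operatorname{Re}y\ge0.99|y|,\qquad|y|\asymp e^{|\operatorname{Im}z|/100},\qquad|y(z-1)-y(z)|\le|y(z)|/90. \tag{A.5}$$

Let $U_1$ have density $c_a(t\vee a)^{\kappa-1}$ on $(0,1]$, where $c_a\asymp1$. Let $U_2$ have density $3t^{-4}$ on $[1,\infty)$. Take $U_1,U_2,S$ independent, and let $g$ be the density of $U_1U_2S$. Conditioning on $U_2S$ gives $g\lesssim1$, $g(0)\asymp a^{\kappa-1}$ and the first bound in (ii). Conditioning on $U_1S$ gives the second. Further,
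$$\mathcal Mg(z)=\frac{c_a}{z+\kappa}\Big\{1+\frac{(\kappa-1)a^{z+\kappa}}{z+1}\Big\}\,\frac3{3-z}\,\frac{\mathcal K_0(y)}{\mathcal K_0(2)}. \tag{A.6}$$
In $|\operatorname{Re}z|\le4$ the only poles of the right side are $-1$ and $3$, since the singularity at $-\kappa$ is removable. Moving the inversion contour to $\operatorname{Re}z=-4$ and to $\operatorname{Re}z=4$ gives $|g^{(j)}(t)|\lesssim a^{-4}\min(t^{3-j},t^{-4-j})$ for $j=1,2$. This proves (i).

*Step 2: a bounded multiplier.* We have $\mathcal Mg'(z)=-z\mathcal Mg(z-1)$, the right side being continued by (A.6). On $\Sigma=\{-3/4\le\operatorname{Re}z\le2\}$ the factor in braces in (A.6) is $1+o(1)$. Hence $r=\mathcal Mg'/\mathcal Mg$ is analytic on $\Sigma$, with $r(0)=-g(0)$. By (A.5), on $\Sigma$,
$$|\mathcal Mg|\lesssim e^{-0.9|y|},\qquad|\mathcal Mg'|\lesssim a^{-1}e^{-0.9|y|},\qquad|r|\lesssim a^{-1}e^{|y|/50}.$$
Define
$$\chi=e^{-y/4}\sum_{j<A}\frac{(y/4)^j}{j!}=1-\int_0^{y/4}\frac{e^{-v}v^{A-1}}{(A-1)!}\,dv.$$
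The first expression gives $|\chi|\le2^Ae^{|y|/8-\operatorname{Re}y/4}\le2^Ae^{-|y|/10}$. The second gives $|1-\chi|\le(|y|/4)^A/A!\le2^{-A}e^{|y|/2}$. So on $\Sigma$,
$$|\chi r|\lesssim a^{-1}2^A,\qquad|(1-\chi)\mathcal Mg'|\lesssim a^{-1}2^{-A}e^{-|y|/3}. \tag{A.7}$$

*Step 3: the measure.* Use the variable $\zeta=2N(e^{z/(2N)}-1)$, which equals $z+o(1)$ for $|z|\le4T$. In the $\zeta$-plane take the ellipses with foci $1/2\pm2iT$ and semi-minor axes $1.2$ and $1.24$. For large $N$ the larger one corresponds to a subset of $\Sigma$. The smaller one contains the image of the rectangle $-1/2\le\operatorname{Re}z\le3/2$, $|\operatorname{Im}z|\le T$.

Let $P(\zeta)$ be the Chebyshev expansion of $\chi r$ on the focal segment, truncated at degree $N$. By (F2) and (A.7), on the rectangle,
$$|P-\chi r|\lesssim a^{-1}2^ATe^{-cN/T}\le a^{-1}2^{-A},$$
provided $c_1$ is small enough.

As a polynomial of degree $N$ in $e^{z/(2N)}$, $P$ equals $\mathcal M\nu$ for a measure $\nu$ on the points $e^{j/(2N)}\in[1,2]$, $0\le j\le N$. The absolute values of the coefficients of the $j$-th Chebyshev polynomial sum to at most $3^j$. Hence $\|\nu\|_{TV}\le a^{-1}2^A(KN)^N\le N^{2N}$, and $|P|\le a^{-1}2^AK^N(1+|z|)^N$ on $\Sigma$.

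For $|\operatorname{Im}z|>T$, (A.5) gives $|y|\gtrsim N^2e^{|\operatorname{Im}z|/300}$, so that $4^AK^N(1+|z|)^N\le e^{|y|/2}$. Combining the two ranges of $\operatorname{Im}z$ with (A.7), we obtain
$$|\mathcal Mg\cdot\mathcal M\nu-\mathcal Mg'|\lesssim a^{-1}2^{-A}e^{-|y|/3}=a^{2\kappa-1}e^{-|y|/3}\qquad(-1/2\le\operatorname{Re}z\le3/2).$$
At $z=0$ this yields $|\nu([1,2])|\lesssim a^{\kappa-1}$. Plancherel's identity on the two boundary lines yields
$$\int_0^\infty(g\star\nu-g')^2(1+t^4)\,dt\lesssim a^{4\kappa-2}.$$
By (ii), $1/g\lesssim a^{1-\kappa}(1+t^4)$, and (iii) follows. All the bounds persist when $\nu$ is replaced by its real part. $\square$

**Proof of Theorem 3.1.** Choose $t_n=K_4n^{-1/(2\kappa)}$ so that $(t_n/M)^\kappa/M=2z_0n^{-1/2}$. We work on the event where the bound in Lemma A.2(i) holds and the deviations in Lemma A.2(ii) for $\mu^*$ and for $m-t_n$ are at most $z_0/(2\sqrt n)$. For large $z_0$ and $n$, this event has probability at least $1-\alpha$.

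Since $\mu^*\le m$, we have $\hat A_B(\cdot;\mu^*)=\tilde A_B(\cdot;\mu^*)$, which is within $\eta$ of $E\Psi(\cdot/\sigma(X_B))$. Also $\hat A(\mu^*)\le z_0n^{-1/2}$, so (2.1) holds. Condition (2.2) holds with $\pi_1$ the law of $\sigma(X_{B_2})$ and $\pi_2$ that of $\sigma(X_{B_1})$. Thus $\mu^*$ is admissible, and $D=m-\hat m$ satisfies
$$\int_0^1D\ge0. \tag{A.8}$$

Next, on any cell $B$ where $D$ has constant sign,
$$\sup_{t\ge0}\Big|\hat A_B(t;\hat m)-E\Psi\Big(\frac{t+D(X_B)}{\sigma(X_B)}\Big)\Big|\le2\eta, \tag{A.9}$$
the expectation being over $X_B$ only. If $D\ge0$ on $B$, this holds because $\hat A_B=\tilde A_B$. If $D\le0$ on $B$, the difference $\tilde A_B-\hat A_B$ is nonnegative and nonincreasing in $t$. At $t=0$ it is at most $3\eta/2$, by (2.1) and Lemma A.2(i). So (A.9) holds in this case too.

By (A.9), (2.1) and (1.2), $\min_BD\lesssim\eta^{1/\kappa}$ for every cell, and hence $\sup D\le o(1)$. With (A.8) this gives $\int|D|=o(1)$. Since $D\in\mathcal H(2M+1)$, it follows that $\delta=\sup|D|=o(1)$.

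Suppose that $\delta>\eta e^{K_5\ell_n}$, with $K_5$ large. The oscillation of $D$ on a cell is then $o(\delta)$. Indeed, it is $O(h^\beta)$ if $\beta\le1$, and for $\beta>1$ the interpolation inequality $\sup|D'|\lesssim\delta^{1-1/\beta}$ applies. Let $|D(x_1)|=\delta$ and $c_0=(8M^2K_1^2)^{-1}$. We claim that $|D|>c_0\delta$ everywhere.

If not, by continuity there is $x_2$ with $D(x_2)=c_0D(x_1)$. Let $B_i$ be a cell containing $x_i$; then $D$ has constant sign on $B_i$. Take $\tau_i\sim\pi_i$ from (2.2), independent of $X_{B_i}$, and put
$$S_i=\tau_i\sigma(X_{B_i}),\qquad D_i=\tau_iD(X_{B_i}).$$
By (2.2) and (A.9), Lemma A.1 applies with $\omega\le6\eta$ and with $M\delta$ in place of $\delta$. It gives
$$|E[D_1w(S_1)]-E[D_2w(S_2)]|\le o(\delta)+6\eta e^{K\ell_n}=o(\delta).$$
However, $|E[D_1w(S_1)]|\ge\delta/(2MK_1)$, while $|E[D_2w(S_2)]|\le2MK_1c_0\delta=\delta/(4MK_1)$. This contradiction proves the claim.

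So $D$ has constant sign on $[0,1]$, and by (A.8) it is positive. Hence $\hat m\le m-c_0\delta$. If $c_0\delta\ge t_n$, monotonicity gives
$$\hat A(\hat m)\ge\hat A(m-t_n)\ge\Psi(t_n/M)-\frac{z_0}{2\sqrt n}>\frac{z_0}{\sqrt n},$$
contrary to (2.1). Therefore $\delta\le\max(t_n/c_0,\ \eta e^{K_5\ell_n})$. $\square$

The lower bounds use Le Cam's method (Tsybakov, 2009, Chapter 2). Suppose that two hypotheses, possibly mixtures, fix values of $m(x_0)$ that are $2r$ apart and give sample laws at total variation distance at most $1/3$. Then every estimator errs by at least $r$ with probability at least $1/3$ under one of them. Below, $X$ is uniform, and $\varphi$ is a smooth function supported in $[-1,1]$ with $0\le\varphi\le1=\varphi(0)$.

We also treat the scales as random, in the manner of Kiefer and Wolfowitz (1956). Given laws $\Pi_x$ on $[1/M,M]$, split $[0,1]$ into $n^3$ equal intervals and attach an independent uniform variable $W_k$ to the $k$-th. For $x$ in that interval, let $\sigma(x)$ be the $W_k$-quantile of $\Pi_x$. Each realization satisfies (A2), and two covariates share an interval with probability at most $1/n$. Up to this error in total variation, the scales of the observations are independent draws from $\Pi_{X_i}$.

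**Proof of Theorem 3.2.** (i) Let $F_0(e)=p+c_2\operatorname{sign}(e)|e|^\kappa$ on $[-2,2]$, with $c_2$ small. Spread the remaining mass uniformly on each of $[-3,-2]$ and $[2,3]$. Let $\psi$ be smooth, equal to 1 on $[-2,2]$ and supported in $[-3,3]$. For small $t\ge0$,
$$F_t=F_0+c_2t^\kappa\psi \tag{A.10}$$
is a distribution function with bounded density and $p$-quantile $-t$. Since $(t+u)^\kappa-t^\kappa\ge u^\kappa$, the error law $F_t(\cdot-t)$ satisfies (A3). Moreover $\chi^2(F_t,F_0)\lesssim t^{2\kappa}$. Now compare $Y\sim F_0$ with $Y\sim F_t$, both independent of $X$, for $t=cn^{-1/(2\kappa)}$ and small $c$.

(ii) Apply Lemma A.3 with $N=\lfloor\log n/(20\log\log n)\rfloor$. Then $\log(1/a)\asymp\ell_n$ and $\|\nu\|_{TV}\le n^{1/10}$. Extend $g$ to $u<0$ by $g(u)=g(p|u|/(1-p))$, and let $-\varepsilon$ have density $pg$. The extension is twice continuously differentiable, and (A3) holds. Take $C\equiv0$ and put
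$$\theta=(na^{\kappa-1})^{-\beta/(2\beta+1)},\qquad t(x)=\theta\varphi\big((x-x_0)/\theta^{1/\beta}\big).$$
Since $\beta>1/2$, we have $\theta\le n^{-1/5}$ for large $n$. Write $\nu=\nu^+-\nu^-$, and let $\delta_1$ be the unit mass at 1. The hypotheses are
$$H_0:\ m\equiv0,\quad\Pi_x\propto\delta_1+t(x)\nu^-;\qquad\quad H_1:\ m(x)=-t(x),\quad\Pi_x\propto\delta_1+t(x)\nu^+.$$
Both are mixtures of members of $\mathcal P$, with the same error, design and censoring laws.

Fix $x$ and write $t=t(x)$. Under $H_i$, the density of $-Y$ on the observable range $(0,\infty)$ is $pv_i/d_i$, where
$$v_0=g+t\,g\star\nu^-,\qquad v_1=(g+t\,g\star\nu^+)(\cdot-t).$$
The normalizing constants satisfy $1\le d_i\le2$ and $|d_1-d_0|=t|\nu([1,2])|\lesssim ta^{\kappa-1}$. By Taylor's formula and Lemma A.3(i),
$$v_1(u)-v_0(u)=t(g\star\nu-g')(u)+O\big(t^2a^{-4}n^{1/10}(1+u)^{-5}\big).$$
Now $v_0\ge g$, $tn^{1/10}\le n^{-1/10}$ and $a=n^{-o(1)}$. Parts (ii) and (iii) of the lemma therefore give
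$$\int_0^\infty\frac{(v_1/d_1-v_0/d_0)^2}{v_0/d_0}\lesssim\int_0^\infty\frac{(v_1-v_0)^2}g+(d_1-d_0)^2\lesssim t^2a^{2\kappa-2}.$$
The censored outcome has probability $1-p$ under $H_0$. By the Cauchy–Schwarz inequality, its contribution to the $\chi^2$ divergence is at most of the same order.

The Kullback–Leibler divergence between the two product laws is thus at most $Kn\theta^{2+1/\beta}a^{2\kappa-2}=Ka^{\kappa-1}$, which tends to zero. The values of $m(x_0)$ differ by $\theta\ge2n^{-\beta/(2\beta+1)}e^{c\ell_n}$. $\square$

**Proof of Theorem 3.3.** (i) Using (A.10), compare $F(\cdot|x)=F_0$ with $F(\cdot|x)=F_{t(x)}$, where $t(x)=\theta\varphi((x-x_0)/\theta^{1/\beta})$. The quantile curves are $0$ and $-t(x)$. The divergence between the sample laws is at most $Kn\theta^{2\kappa+1/\beta}$, which is small for $\theta=cn^{-\beta/(2\beta\kappa+1)}$ with $c$ small.

(ii) Let $\varepsilon$ be uniform on $[-1,(1-p)/p]$. Given $X=x$, let $C=0$ with probability $q(x)$ and $C=\infty$ otherwise. Here $q$ is Lipschitz, equals 1 near $x_0$ and vanishes on another interval. Let $t(x)=\varphi((x-x_0)/h_0)/M$, with $h_0$ fixed so that $q=1$ on the support of $t$.

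Under $H_0$, let $m\equiv2/M$ and $\sigma\equiv1$. Under $H_1$, let $m=2/M-t$, and let $\Pi_x$ give mass $1-t(x)$ to the point $1-t(x)$ and mass $t(x)$ to the point $1/M$. Where $t(x)=0$ the hypotheses agree.

Where $t(x)>0$, an observation with scale $1/M$ has $Y\ge0$ and is almost surely censored. An observation with scale $1-t(x)$ has lower endpoint $2/M-1$ and density $p/(1-t(x))$. So under both hypotheses the uncensored responses have sub-density $p$ on $[2/M-1,0)$, and the remaining mass is censored at 0. The sample laws are within $1/n$ in total variation, while the values of $m(x_0)$ differ by $1/M$. $\square$
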